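# The Price of Uniformity: Degree Bounds for Set-Based Stochastic Reach-Avoid Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Converse barrier theorems for stochastic reach-avoid verification were recently extended from one initial state to a set of initial states, with no control on the size of the certificate. We determine what this extension costs in polynomial degree. Suppose that each initial state has its own polynomial certificate of degree at most $D$, and that these certificates share a discount factor, are bounded by $B$, and span a space of dimension $N$. We prove that one polynomial of degree $\widetilde O(DNB/\delta)$ certifies all initial states, with a loss of $\delta$ in probability. The bound does not depend on the dynamics, the sets or the discount factor, and it needs no continuity, openness or compactness. It is optimal in $D$, $N$ and $\delta$ up to logarithmic factors. If the initial condition is instead imposed on the expected value of the certificate after one step, $N$ can be replaced by $\sqrt M$, where $M$ counts the initial states that can be told apart from the next state. This dependence on $M$ is also optimal up to logarithmic factors.

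## I. Introduction

A barrier certificate proves that a stochastic system reaches a target set, without leaving a safe set, with at least a prescribed probability. Converse theorems show that this proof method loses nothing in principle. Xue [1] proved such a theorem for a single initial state. Xue and Ong [2] extended it to compact initial sets, assuming continuous dynamics, open safe and target sets, and a strict probability margin. Under further assumptions, the certificate can be taken to be a polynomial [3].

These results do not say how large the polynomial must be. In computations the degree is the limiting resource, and the experiments in [2] raise it until a semidefinite program becomes feasible. The quantitative form of the question in [2] is therefore the following. *If every initial state can be certified at degree $D$, what degree is needed to certify all of them together?*

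The maximum of the pointwise certificates is a certificate, but it is not a polynomial. Approximating it directly requires an error of order $(1-\gamma)\delta$, where $\gamma$ is the discount factor and $\delta$ is the permitted loss in probability. The resulting degree bound deteriorates as $\gamma\to1$, which is the regime needed for long horizons. We avoid this by applying a *convex* polynomial to the pointwise certificates. If its gradients lie in a suitable set, the barrier inequalities are preserved exactly.

Our results concern pointwise certificates of degree at most $D$ on $\mathbb R^n$ that share a discount factor and are bounded by $B$. The system only has to be Borel measurable.

1. If the certificates span a space of dimension $N\le\binom{n+D}{n}$, a uniform certificate of degree $\widetilde O(DNB/\delta)$ exists (Theorem 1). The same holds, on bounded domains, for the discount-free conditions of [4] (Corollary 1).
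2. If $\gamma<1$ and the bound $B$ holds on a cube containing the domain, degree $\widetilde O\big(\frac{nDB}{\delta}(n+\log\frac1{1-\gamma})\big)$ suffices (Theorem 2).
3. Degree $\Omega(nD/\delta)$ can be necessary, even with $N\le n$, $B=2$ and trajectories that stop after one step (Theorem 4). Thus affine pointwise certificates can coexist with a need for uniform templates that have exponentially many coefficients.
4. If $\gamma<1$ and the initial condition is imposed after one step, degree $\widetilde O(DB\sqrt M/\delta)$ suffices, where $M$ measures how well the next state identifies the initial state (Theorem 3). The dimension does not appear in this bound, and the factor $\sqrt M$ is necessary (Theorem 5).

### Related Work

Stochastic barrier certificates are developed in [5], and the reach-avoid conditions used here come from [1], [4]. The closest results are [2] and [3]. The certificate in [2] is a lower semicontinuous value function. In [3], for bounded sets and uniformly absolutely continuous transition kernels, a polynomial certificate is obtained and a sum-of-squares (SOS) hierarchy is shown to be complete. No degree bound is given. Convergence rates for related hierarchies [6], [7] rest on regularity of a value function and have constants that depend on the system. To our knowledge, no earlier result bounds the uniform degree in terms of the pointwise degree.

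**Origins of the Techniques.** Taking maxima of Bellman subsolutions is standard in max-plus methods [8], and so is log-sum-exp smoothing of a maximum [9]. Multivariate Jackson theorems are due to Newman and Shapiro [10], and convexity-preserving versions to Shvedov [11]. We need in addition a gradient constraint and explicit dependence on the dimension for an arbitrary norm. For this we combine Gaussian Fourier analysis with the $\ell$-position, as Banaszczyk did for lattices [12]. The selection argument in Lemma 5 resembles Feinstein's construction of maximal codes [13]. The square-root bounds rely on the approximate degree of the AND function [14], [15].

Throughout, $c$ denotes a positive absolute constant that may change between occurrences, logarithms are natural, and $\delta\in(0,1/2]$. The notation $\widetilde O$ hides logarithmic factors in $n,D,N,M,B$ and $1/\delta$. Degree means total degree.

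## II. Preliminaries

This section fixes the system and the certificates, formulates the problem, and collects the classical facts that we use.

### A. Stochastic Systems

Consider
$$x_{k+1}=f(x_k,\theta_k),\qquad k\in\mathbb N, \tag{1}$$
with i.i.d. disturbances $\theta_k$. Let $\mathcal X_r\subseteq\mathcal X\subseteq\widehat{\mathcal X}\subseteq\mathbb R^n$ be the target set, the safe set and the computational domain. We assume only that these sets and $f$ are Borel, and that $f(x,\theta)\in\widehat{\mathcal X}$ whenever $x\in\mathcal X\setminus\mathcal X_r$. The initial set is any nonempty $\mathcal X_0\subseteq\mathcal X\setminus\mathcal X_r$.

Let $\tau$ be the first time the trajectory is in $\mathcal X_r$, with $\tau=\infty$ if this never happens or if it leaves $\mathcal X$ first. Write
$$\mathbb P_{\rm RA}(x)=\mathbb P(\tau<\infty\mid x_0=x),\qquad Pv(x)=\mathbb E_\theta[v(f(x,\theta))].$$

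### B. Pointwise Reach-Avoid Verification

For $\gamma\in(0,1]$, a bounded Borel function $v:\widehat{\mathcal X}\to\mathbb R$ is a *$\gamma$-certificate* if
$$\begin{cases}v\le\gamma Pv&\text{on }\mathcal X\setminus\mathcal X_r,\\ v\le1&\text{on }\mathcal X_r,\\ v\le0&\text{on }\widehat{\mathcal X}\setminus\mathcal X.\end{cases}\tag{2}$$
For $\gamma<1$, the pointwise condition of [1] is (2) together with $v(x_0)\ge\epsilon$. The uniform condition of [2] is (2) together with $v\ge\epsilon$ on $\mathcal X_0$. The value $\gamma=1$ is used for the discount-free conditions.

**Lemma 1.** Fix $\gamma\in(0,1]$.

1. The set of $\gamma$-certificates contains $0$. It is closed under convex combinations, uniform limits and subtraction of nonnegative constants.
2. A bounded Borel function that is a pointwise supremum of $\gamma$-certificates is a $\gamma$-certificate.
3. If $\gamma<1$, every $\gamma$-certificate satisfies $v\le\mathbb P_{\rm RA}$ on $\widehat{\mathcal X}$ and $\gamma Pv\le\mathbb P_{\rm RA}$ on $\mathcal X\setminus\mathcal X_r$.

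*Proof.* Parts 1 and 2 hold because $P$ is linear, monotone and preserves constants. Part 3 is the soundness statement of [1]. The map $Tu=1_{\mathcal X_r}+\gamma1_{\mathcal X\setminus\mathcal X_r}Pu$ is a monotone contraction with fixed point $\mathbb E[\gamma^\tau]\le\mathbb P_{\rm RA}$, where $\gamma^\infty=0$. Condition (2) says $v\le Tv$, so $v\le Tv\le T^2v\le\cdots\to\mathbb E[\gamma^\tau]$. ∎

### C. Uniform Reach-Avoid Verification

**Assumption 1.** $\mathcal V$ is a nonempty family of $\gamma$-certificates with a common $\gamma\in(0,1]$, and $|v|\le B$ on $\widehat{\mathcal X}$ for all $v\in\mathcal V$, where $B\ge1$.

This matches the computations in [2], where $\gamma$ is prescribed and the coefficients are confined to an interval. Define
$$v^*(x)=\max\Big\{0,\ \sup_{v\in\mathcal V}v(x)\Big\}.$$
If every $x\in\mathcal X_0$ has some $v_x\in\mathcal V$ with $v_x(x)\ge\epsilon$, then $v^*\ge\epsilon$ on $\mathcal X_0$. We seek a single polynomial $\gamma$-certificate $p\ge v^*-\delta$. Such a $p$ satisfies the uniform condition with threshold $\epsilon-\delta$, for all these pairs $(\mathcal X_0,\epsilon)$ at once.

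### D. Classical Facts

**(F1)** (Minkowski; John; see [16].) If $C\subset\mathbb R^N$ is a convex body with centroid $\beta_0$, then $\beta_0+\frac1{N+1}(C-C)\subseteq C$. Every norm on $\mathbb R^N$ admits a Euclidean norm $|\cdot|_E$ with $\|z\|\le|z|_E\le\sqrt N\|z\|$.

**(F2)** (The $\ell$-position of Figiel, Tomczak-Jaegermann and Pisier; see [17, Ch. 3].) For every norm on $\mathbb R^N$ there are linear coordinates in which a standard Gaussian vector $Z$ satisfies $\mathbb E\|Z\|\cdot\mathbb E\|Z\|_*\le cN\log(2N)$. Here $\|\cdot\|_*$ is the dual norm.

**(F3)** (Bernstein's inequality; see [18, Ch. 11].) Let $u$ be bounded and continuous on $\mathbb R^N$ with compactly supported distributional Fourier transform. Then $u$ is smooth. If $|\langle\omega,a\rangle|\le\Lambda$ on that support, the directional derivative satisfies $\sup|\partial_au|\le\Lambda\sup|u|$.

**(F4)** ([14].) For $\eta\in(0,1/3]$ there is a multilinear polynomial of degree at most $c\sqrt{J\log(1/\eta)}$ that is within $\eta$ of $t_1\cdots t_J$ on $\{0,1\}^J$. By multilinearity the same estimate holds on $[0,1]^J$.

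## III. Degree of Uniform Barrier Certificates

We first identify the polynomials that turn certificates into certificates. We then construct such polynomials of small degree.

### A. Convex Functions of Certificates

Let $C\subset\mathbb R^N$ be a compact convex set with nonempty interior and $0\in C$. Put
$$h(z)=\max_{\beta\in C}\langle\beta,z\rangle,\qquad\|z\|=h(z)+h(-z).$$
Then $\|\cdot\|$ is a norm whose dual unit ball is $C-C\supseteq C$. Subadditivity of $h$ gives
$$0\le h(z)+h(\xi)-h(z+\xi)\le\min\{\|z\|,\|\xi\|\}.\tag{3}$$

Let $\Omega\ni0$ be a convex body. Call a smooth function $\Phi$ *admissible on $\Omega$* if it is convex on $\Omega$, $\nabla\Phi(\Omega)\subseteq C$, and $\Phi(0)=0$. Integrating along rays shows that then $\Phi\le h$ on $\Omega$.

For a probability density $\kappa$, define
$$\Phi_\kappa(z)=\int\big(h(z+\xi)-h(\xi)\big)\kappa(\xi)\,d\xi.$$
This function is convex, vanishes at $0$, and has gradient $\int\nabla h(z+\xi)\kappa(\xi)\,d\xi\in C$. So it is admissible whenever it is smooth. By (3),
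$$\Phi_\kappa(z)\ge h(z)-\int\min\{\|z\|,\|\xi\|\}\,\kappa(\xi)\,d\xi.\tag{4}$$

**Lemma 2.** Let $\varphi:\widehat{\mathcal X}\to\Omega$ be Borel, and suppose that $\langle\beta,\varphi\rangle$ is a $\gamma$-certificate for every $\beta\in C$. If $\Phi$ is admissible on $\Omega$, then $\Phi\circ\varphi$ is a $\gamma$-certificate.

*Proof.* On $\Omega$, the function $\Phi$ is the maximum of its tangent planes. Each has the form $\langle\beta,z\rangle-t$ with $\beta\in C$, and $t\ge0$ because the plane lies below $\Phi(0)=0$ at the origin. Apply parts 1 and 2 of Lemma 1. ∎

The next lemma turns an approximation into an exactly admissible polynomial. The accuracy it requires does not involve $\gamma$.

**Lemma 3.** Suppose $\Omega\subseteq\{\|z\|\le b\}$ with $b\ge1$, and let $\eta=\delta/(4N^2b^2)$. Let $\Phi_0$ be admissible on $\Omega$, and let $\Phi_1$ be a polynomial with
$$|\partial_a(\Phi_1-\Phi_0)|\le\eta\|a\|,\qquad|\partial_a^2(\Phi_1-\Phi_0)|\le\eta\|a\|^2\qquad\text{on }\Omega\tag{5}$$
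for all $a\in\mathbb R^N$. Then there is an admissible polynomial $\Phi$ of degree at most $\max\{2,\deg\Phi_1\}$ with $|\Phi-\Phi_0|\le2\delta$ on $\Omega$.

*Proof.* Take $\beta_0$ and $|\cdot|_E$ from (F1), and set
$$\Phi_2=\Phi_1-\Phi_1(0)+\tfrac\eta2|z|_E^2.$$
By (5), $\Phi_2$ is convex on $\Omega$. Put $t=\delta/b$. On $\Omega$, the vector $e=\nabla\Phi_2-\nabla\Phi_0$ satisfies
$$\|e\|_*\le\eta(1+Nb)\le\frac t{2N}\le\frac t{N+1}.$$
Define $\Phi=(1-t)\Phi_2+t\langle\beta_0,z\rangle$. It is convex on $\Omega$, vanishes at $0$, and by (F1)
$$\nabla\Phi=(1-t)\nabla\Phi_0+t\Big(\beta_0+\frac{1-t}{t}\,e\Big)\in C.$$
Finally, $\|\nabla\Phi-\nabla\Phi_0\|_*\le t+\|e\|_*\le2t$. Integrating from $0$ gives $|\Phi-\Phi_0|\le2tb=2\delta$. ∎

### B. A Bound Independent of the Discount Factor

**Lemma 4.** For every $C$ as above and every $b\ge2$, there is a polynomial $\Phi$, admissible on $\Omega=\{\|z\|\le b\}$, with $\Phi\ge h-\delta$ on $\Omega$ and
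$$\deg\Phi\le c\,N\log(2N)\,\frac b\delta\sqrt{\log\frac b\delta}.$$

*Proof.* It suffices to achieve error $5\delta$. We smooth $h$ with a band-limited density and then truncate its Taylor series.

*Step 1: the density.* Use the coordinates of (F2), and write $m=\mathbb E\|Z\|$ and $m_*=\mathbb E\|Z\|_*$. Put
$$s=\frac m{2\delta},\qquad T=\sqrt{2\pi\log(b/\delta)},\qquad\Lambda=2sm_*(1+T)=\frac{mm_*(1+T)}\delta.$$
The Euclidean Lipschitz constant of $\|\cdot\|_*$ is at most $\sqrt{\pi/2}\,m_*$, as one sees by comparing the norm with a single linear functional. Gaussian concentration therefore gives
$$q:=\mathbb P(\|sZ\|_*>\Lambda/2)\le e^{-T^2/\pi}=(\delta/b)^2.$$

Let $G$ be the square root of the density of $sZ$, and let
$$\psi=(1-q)^{-1/2}\,G\cdot1_{\{\|\omega\|_*\le\Lambda/2\}}.$$
With the unitary Fourier transform, $\kappa=|\hat\psi|^2$ is an even probability density. Its Fourier transform is a multiple of $\psi*\psi$, so it is supported in $\{\|\omega\|_*\le\Lambda\}$.

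Also, $|\hat G|^2$ is the density of $Z/(2s)$, whose expected norm is $\delta$. Since $\langle\psi,G\rangle=\sqrt{1-q}$, Cauchy–Schwarz and Plancherel give
$$\big\|\kappa-|\hat G|^2\big\|_{L^1}\le\|\psi-G\|_{L^2}\|\psi+G\|_{L^2}=2\sqrt q\le2\delta/b.$$
Hence $\int\min\{b,\|\xi\|\}\kappa(\xi)\,d\xi\le3\delta$. By (4), $\Phi_0:=\Phi_\kappa\ge h-3\delta$ on $\Omega$.

*Step 2: truncation.* The function $\partial_a\Phi_0=(\partial_ah)*\kappa$ is bounded by $\|a\|$, and its Fourier transform is supported in $\{\|\omega\|_*\le\Lambda\}$. By repeated use of (F3), $\Phi_0$ is smooth and
$$|\partial_{a_1}\cdots\partial_{a_j}\Phi_0|\le\Lambda^{j-1}\|a_1\|\cdots\|a_j\|.$$
Let $\Phi_1$ be the Taylor polynomial of $\Phi_0$ at $0$ of degree $k\ge2$. Taylor's formula, applied to $\partial_a\Phi_0$ and $\partial_a^2\Phi_0$, gives on $\Omega$
$$|\partial_a(\Phi_1-\Phi_0)|\le\frac{(\Lambda b)^k}{k!}\|a\|,\qquad|\partial_a^2(\Phi_1-\Phi_0)|\le\frac kb\,\frac{(\Lambda b)^k}{k!}\|a\|^2.$$
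If $k\ge e^2\Lambda b$, both coefficients are at most $ke^{-k}\le e^{-k/2}$. So (5) holds for
$$k=\big\lceil e^2\Lambda b+2\log(4N^2b^2/\delta)\big\rceil.$$
By (F2), this $k$ obeys the stated bound. Lemma 3 yields an admissible polynomial $\Phi\ge h-5\delta$. ∎

**Theorem 1 (Pointwise-to-Uniform Degree Bound).** Let Assumption 1 hold, and let $\mathcal V$ span a space of finite dimension $N\ge1$. There are $\varphi_1,\dots,\varphi_N\in\mathcal V$ and a polynomial $\Phi$ with
$$\deg\Phi\le K(N,B,\delta):=c\,N\log(2N)\,\frac B\delta\sqrt{\log\frac{2B}\delta}$$
such that $p=\Phi(\varphi_1,\dots,\varphi_N)$ is a $\gamma$-certificate and
$$v^*-\delta\le p\le v^*\qquad\text{on }\widehat{\mathcal X}.$$
In particular, if $\mathcal V$ consists of polynomials of degree at most $D$, then $N\le\binom{n+D}n$ and $p$ is a polynomial of degree at most $D\cdot K(N,B,\delta)$.

*Proof.* Choose a basis $\varphi=(\varphi_1,\dots,\varphi_N)$ of the span from among the members of $\mathcal V$. Let $C$ be the set of $\beta$ for which $\langle\beta,\varphi\rangle$ lies in the closed convex hull of $\mathcal V\cup\{0\}$.

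The set $C$ is compact, because the supremum norm is a norm on the span. It has nonempty interior, because it contains $0$ and the coordinate vectors. By Lemma 1, $\langle\beta,\varphi\rangle$ is a $\gamma$-certificate for every $\beta\in C$. Moreover, $h(\varphi(x))=v^*(x)$ and $\|\varphi(x)\|\le2B$ on $\widehat{\mathcal X}$. Apply Lemma 4 with $b=2B$, and then Lemma 2. ∎

**Remark 1.** The first assertion applies to any finite-dimensional linear template, such as trigonometric or radial basis functions.

We next treat the discount-free conditions of [4]. Call $(v,w)$ a *certificate pair* if $v$ is a $1$-certificate, $w$ is bounded and Borel, and $v\le Pw-w$ on $\mathcal X\setminus\mathcal X_r$. In this setting a common discount factor need not be assumed. It is part of the conclusion.

**Corollary 1.** Let $\widehat{\mathcal X}$ be bounded. Suppose that each $x\in\mathcal X_0$ has a certificate pair $(v_x,w_x)$ of polynomials of degree at most $D$, with $v_x(x)\ge\epsilon$ and $|v_x|\le B$ on $\widehat{\mathcal X}$. Then there are a certificate pair $(v,w)$, a number $\gamma<1$ and a $\gamma$-certificate $p'$ such that $v,p'\ge\epsilon-4\delta$ on $\mathcal X_0$. All three functions are polynomials of degree at most $D\cdot K\big(\binom{n+D}n,2B,\delta\big)$.

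*Proof.* The functions $v_x$ form a bounded subset of a finite-dimensional space. So finitely many of them, $v_1,\dots,v_J$, form a $\delta$-net in the supremum norm. Let $w_j$ be their partners, let $W=\max_j\sup|w_j|$, and choose $\lambda>0$ with $2\lambda W\le\delta$.

Set $u_j=v_j+\lambda(w_j-W)$. Then $v_j-\delta\le u_j\le v_j$, and on $\mathcal X\setminus\mathcal X_r$
$$Pu_j-u_j\ge\lambda v_j\ge\lambda u_j.$$
So each $u_j$ is a $\gamma$-certificate with $\gamma=1/(1+\lambda)$.

Theorem 1 gives a $1$-certificate $p$ for the family $\{v_j\}$ and a $\gamma$-certificate $p'$ for the family $\{u_j\}$. (For a family spanning $\{0\}$, take the zero function.) They satisfy $p'\ge p-2\delta$ on $\widehat{\mathcal X}$ and $p\ge\epsilon-2\delta$ on $\mathcal X_0$. Take $v=p-2\delta$ and $w=p'/\lambda$. Then $Pw-w\ge p'\ge v$ on $\mathcal X\setminus\mathcal X_r$. ∎

### C. A Bound Polynomial in the Dimension and the Degree

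The number $\binom{n+D}n$ can be large. It can be replaced by a quadratic function of $n$, at the cost of a logarithm of $1/(1-\gamma)$.

**Theorem 2.** Let Assumption 1 hold with $\gamma<1$ and $\widehat{\mathcal X}\subseteq[-1,1]^n$. Suppose that $\mathcal V$ consists of polynomials of degree at most $D\ge1$ that are bounded by $B$ on all of $[-1,1]^n$. Put $L=\log(2nDB/\delta)$. Then there is a polynomial $\gamma$-certificate $p$ with $v^*-\delta\le p\le v^*$ on $\widehat{\mathcal X}$ and
$$\deg p\le c\,\frac{nDB}\delta\,L\Big(nL+\log\frac1{1-\gamma}\Big).$$

*Proof.* It suffices to achieve error $6\delta$. For a function $v$ on the cube, write $\tilde v(\vartheta)=v(\cos\vartheta_1,\dots,\cos\vartheta_n)$. For $v\in\mathcal V$, this is a trigonometric polynomial whose frequencies satisfy $|\alpha|_1\le D$. By (F3) and Taylor's series, $\tilde v$ is $BD$-Lipschitz for $|\cdot|_\infty$, and for real $\vartheta,\omega$
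$$|\tilde v(\vartheta+i\omega)-\tilde v(\vartheta)|\le B\big(e^{D|\omega|_\infty}-1\big).\tag{6}$$

*Step 1: a smooth certificate.* Cover $[0,\pi]^n$ by $J\le(3BD/\delta)^n$ cubes of radius $\delta/(BD)$. At the $j$-th centre, choose $v_j\in\mathcal V$ within $\delta$ of the supremum over $\mathcal V$. Put $v_0=0$. Then $\max_jv_j\ge v^*-3\delta$.

With $\lambda=\log(J+1)/\delta\ge1$, define
$$u=\frac1\lambda\log\Big(\frac1{J+1}\sum_{j=0}^Je^{\lambda v_j}\Big).$$
Then $v^*-4\delta\le u\le v^*$ and $|u|\le B$. By the Gibbs variational formula,
$$u=\max_\beta\Big(\sum_j\beta_jv_j-\lambda^{-1}\,\mathrm{KL}(\beta\,\|\,\text{uniform})\Big),$$
where $\beta$ ranges over probability vectors. So $u$ is a $\gamma$-certificate by Lemma 1.

*Step 2: approximation.* Let $\rho=1/(2\lambda BD)$. For $|\omega|_\infty\le\rho$, (6) shows that passing from $\vartheta$ to $\vartheta+i\omega$ multiplies each $e^{\lambda\tilde v_j}$ by some $e^{\zeta_j}$ with $|\zeta_j|\le1$. A convex combination of such factors has real part at least $e^{-1}\cos1$, modulus at most $e$, and argument in $[-1,1]$. Its logarithm therefore has modulus at most $2$. Hence $\tilde u$ extends holomorphically to this strip, with $|\tilde u|\le3B$.

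Shifting contours bounds the Fourier coefficient of index $\alpha$ by $3Be^{-\rho|\alpha|_1}$. The terms with $|\alpha|_1>k$ therefore contribute at most
$$3Be^{-\rho k/2}\Big(\sum_{j\in\mathbb Z}e^{-\rho|j|/2}\Big)^n\le3Be^{-\rho k/2}(5/\rho)^n.$$
This is at most $\eta:=(1-\gamma)\delta/2$ when
$$k=\Big\lceil\frac2\rho\Big(n\log\frac5\rho+\log\frac{3B}\eta\Big)\Big\rceil.$$
Since $1/\rho\le cnLDB/\delta$, this $k$ obeys the stated bound. The truncated series is even in each variable. So it equals $\tilde p_1$ for a polynomial $p_1$ of degree at most $k$, and $|p_1-u|\le\eta$.

Set $p=p_1-\delta$. Then $u-2\delta\le p\le u$, which gives the last two conditions in (2). On $\mathcal X\setminus\mathcal X_r$,
$$p\le\gamma Pu+\eta-\delta\le\gamma Pp+2\eta-(1-\gamma)\delta=\gamma Pp.\qquad∎$$

### D. Removing the Dimension by Looking One Step Ahead

By Lemma 1, for $\gamma<1$ the initial condition $v\ge\epsilon$ on $\mathcal X_0$ can soundly be replaced by the weaker condition
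$$\gamma\,\mathbb E_\theta[v(f(x,\theta))]\ge\epsilon,\qquad x\in\mathcal X_0.\tag{7}$$
This is still affine in $v$, and it uses an expectation that already occurs in (2). With this change, the degree is controlled by the information that the next state carries about the initial state.

Let $M(\delta)$ be the supremum of the integers $J$ for which there are distinct $x_1,\dots,x_J\in\mathcal X_0$ and Borel functions $\chi_j:\widehat{\mathcal X}\to[0,1]$ with
$$\sum_j\chi_j\le1,\qquad P\chi_j(x_j)\ge\delta\quad(1\le j\le J).$$
Thus $M(\delta)$ is the largest number of initial states that can each be identified from the next state with probability at least $\delta$.

**Lemma 5 (Selection).** Let Assumption 1 hold with $\gamma<1$, and let $M(\delta)<\infty$. There are $J\le M(\delta)$ members $v_1,\dots,v_J$ of $\mathcal V$ such that $u=\max\{0,v_1,\dots,v_J\}$ satisfies $\gamma Pu\ge v^*-\delta$ on $\mathcal X_0$.

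*Proof.* Start from $u_0=0$. Suppose that $\gamma Pu_{j-1}(x_j)<v^*(x_j)-\delta$ for some $x_j\in\mathcal X_0$. Then $v^*(x_j)>0$, so we can choose $v_j\in\mathcal V$ with
$$v_j(x_j)\ge v^*(x_j)-\delta\qquad\text{and}\qquad v_j(x_j)\ge\gamma Pu_{j-1}(x_j)+\delta.$$
Put $u_j=\max\{u_{j-1},v_j\}$ and $\chi_j=u_j-u_{j-1}\ge0$.

By (2), $\gamma Pu_j(x_j)\ge v_j(x_j)$. Hence $x_j$ is never selected again, and $P\chi_j(x_j)\ge\delta$. Also $\chi_1+\dots+\chi_j=u_j\le1$ by Lemma 1. The process therefore stops after at most $M(\delta)$ steps. ∎

Theorem 1 would combine these $J$ certificates at a cost nearly linear in $J$. The next lemma improves this to a square root.

**Lemma 6.** Let $C=\{\beta\in\mathbb R^J:\beta\ge0,\ \sum_j\beta_j\le1\}$, so that $h(z)=\max\{0,z_1,\dots,z_J\}$. For $B\ge1$, there is a polynomial $\Phi$, admissible on $[-B,B]^J$, with $\Phi\ge h-\delta$ on that cube and
$$\deg\Phi\le c\sqrt J\,\frac B\delta\log^2\frac{2JB}\delta.$$

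*Proof.* The substitution $\Phi\mapsto B\Phi(\cdot/B)$ preserves admissibility. So it suffices to treat $B=1$ and to achieve error $4\delta$. Note that $|z|_\infty\le\|z\|\le2|z|_\infty$.

Let $\eta_1=(\delta/2J)^{c_1}$, where $c_1\ge1$ is an absolute constant fixed below. Put $\ell=\log(1/\eta_1)$ and $\sigma=\delta/\sqrt{2\ell}$. Let $\kappa$ be the density of $\xi\sim\mathcal N(0,\sigma^2I_J)$. Then $\mathbb E\|\xi\|\le2\sigma\sqrt{2\log(2J)}\le2\delta$, so $\Phi_0:=\Phi_\kappa\ge h-2\delta$ by (4).

Write $F_0$ for the distribution function of $\xi_1$, and $W(t)=t_1\cdots t_J$. Then
$$\Phi_0(z)+\mathbb Eh(\xi)=\int_0^\infty\Big(1-W\big(F_0(s-z_1),\dots,F_0(s-z_J)\big)\Big)\,ds.\tag{8}$$
We approximate this integral in three steps, on $z\in[-1,1]^J$.

*The range $s>2$.* Here $s-z_j>1$. We have $1-F_0(1)\le\eta_1$, $\sup F_0'\le1/\sigma$, and $\int_1^\infty|F_0''|=F_0'(1)\le\eta_1/\sigma$. So this range contributes at most $\eta_1/\sigma$ to each first or second partial derivative of (8).

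*The function $F_0$.* The entire function $F_0''$ is bounded by $c\sigma^{-2}$ on the strip $|\operatorname{Im}s|\le\sigma$. By Bernstein's ellipse theorem [19, Thm. 8.2], it has polynomial approximants of degree $k$ on $[-1,3]$ with error at most $c\sigma^{-3}(1+\sigma/2)^{-k}$. Integrate twice and shrink the values affinely into $[0,1]$. This gives a polynomial $F:[-1,3]\to[0,1]$ with
$$|F^{(i)}-F_0^{(i)}|\le\eta_1\quad(i=0,1,2),\qquad\deg F\le\frac c\sigma\log\frac1{\sigma\eta_1}\le\frac{c\,\ell^{3/2}}\delta.$$

*The product.* Let $A$ be the polynomial of (F4) for error $\eta_1$, and set
$$\Phi_1(z)=\int_0^2\Big(1-A\big(F(s-z_1),\dots,F(s-z_J)\big)\Big)\,ds.$$
This is a polynomial of degree at most $c\sqrt J\,\ell^2/\delta$.

The function $A-W$ is multilinear and bounded by $\eta_1$ on $[0,1]^J$. So its first and second partial derivatives are bounded by $4\eta_1$ there. The partial derivatives of $W$ are products of numbers in $[0,1]$, so they change by at most $J\eta_1$ when $F_0$ is replaced by $F$. Also $|F_0'|\le1/\sigma$ and $|F_0''|\le1/\sigma^2$. By the chain rule, every first or second partial derivative of $\Phi_1-\Phi_0$ is at most $cJ\eta_1/\sigma^2$ in absolute value.

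Therefore (5) holds, with $N=J$ and $b=2$, provided that
$$cJ^3\eta_1\,\frac{2\ell}{\delta^2}\le\frac\delta{16J^2}.$$
This is true for a sufficiently large absolute constant $c_1$. Lemma 3 gives an admissible polynomial $\Phi\ge h-4\delta$. ∎

**Theorem 3 (Dimension-Free Degree Bound).** Let Assumption 1 hold with $\gamma<1$, let $\mathcal V$ consist of polynomials of degree at most $D$, and suppose $M=M(\delta)<\infty$. Then there is a polynomial $\gamma$-certificate $p$ with $\gamma Pp\ge v^*-2\delta$ on $\mathcal X_0$ and
$$\deg p\le c\,D\sqrt M\,\frac B\delta\log^2\frac{2MB}\delta.$$
In particular, if $v^*\ge\epsilon$ on $\mathcal X_0$, then $p$ satisfies (7) with threshold $\epsilon-2\delta$.

*Proof.* Take $v_1,\dots,v_J$ and $u$ from Lemma 5. If $J=0$, take $p=0$. Otherwise let $p=\Phi(v_1,\dots,v_J)$, with $\Phi$ from Lemma 6. By Lemmas 1 and 2, $p$ is a $\gamma$-certificate. Since $p\ge u-\delta$, we get $\gamma Pp\ge\gamma Pu-\delta\ge v^*-2\delta$ on $\mathcal X_0$. ∎

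**Corollary 2.** Suppose that $f(x,\theta)=S(g(x)+\sigma\theta)$, where $\theta$ is a standard Gaussian vector, $\sigma>0$, $g$ is Borel, and $S$ is any Borel map into $\widehat{\mathcal X}$, such as a saturation. If $g(\mathcal X_0)$ lies in a Euclidean ball of radius $R\sigma$, then $M(\delta)\le e^{R^2}/\delta^2$. The ratio $(\deg p)/D$ in Theorem 3 is then bounded by a function of $R$, $B$ and $\delta$ alone.

*Proof.* Let $y$ be the centre of the ball. The density of $g(x_j)+\sigma\theta$ relative to that of $y+\sigma\theta$ has second moment at most $e^{R^2}$. By Cauchy–Schwarz and $\chi_j^2\le\chi_j$,
$$\delta^2\le\big(P\chi_j(x_j)\big)^2\le e^{R^2}\,\mathbb E\big[\chi_j(S(y+\sigma\theta))\big].$$
Summing over $j$ gives $J\delta^2\le e^{R^2}$. ∎

## IV. Examples

The examples in this section give lower bounds. The first shows that Theorem 1 is optimal in $D$, $N$ and $\delta$, up to logarithmic factors. By Lemma 1, it applies to uniform certificates with any discount factor below one.

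**Theorem 4.** Let $m\ge200$, $D\ge1$ and $\delta\le1/64$. There are a system on a compact set $\widehat{\mathcal X}\subseteq[-1,1]^{m+1}$, a compact initial set $\mathcal X_0$ and a threshold $\epsilon$ with the following properties.

1. Every $x\in\mathcal X_0$ has a polynomial $(1-\delta)$-certificate $v_x$ of degree at most $D$ with $v_x(x)\ge\epsilon$. These certificates are bounded by $2$ on the cube and span a space of dimension at most $m+1$.
2. Every polynomial $p$ with $p\le\mathbb P_{\rm RA}$ on $\mathcal X\setminus\mathcal X_r$ and $p\ge\epsilon-\delta$ on $\mathcal X_0$ has degree at least $mD/(7000\,\delta)$.

*Proof.* *Step 1: two measures with equal low moments.* By Hoeffding's inequality and greedy selection, there is a set $U\subseteq\{-1,1\}^m$ with $|U|\ge e^{m/8}$ whose distinct elements have inner products at most $m/2$.

Put $\ell=\lfloor m/50\rfloor$. On $\{-1,1\}^m$, the polynomials of degree at most $\ell$ form a space of dimension $\sum_{j\le\ell}\binom mj\le e^{m/10}<|U|$. So some nonzero signed measure on $U$ annihilates them. Normalizing its positive and negative parts gives probability measures $\mu_\pm$ with disjoint supports $U_\pm\subseteq U$ and equal moments up to degree $\ell$.

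*Step 2: the system.* Let $\mathcal L$ consist of the linear forms $\langle u,y\rangle/(2m)$ for $u\in U_+$ and $\pm y_j/4$ for $1\le j\le m$. Put $H(y)=\max_{l\in\mathcal L}l(y)$, so that
$$|y|_\infty/4\le H(y)\le|y|_\infty/2.$$
Let $y(z)=(T_D(z_1),\dots,T_D(z_m))$, where $T_D$ is the Chebyshev polynomial, and fix $z^\circ\in[-1,1]^m$ with $y(z^\circ)=0$. Set $\gamma=1-\delta$ and $r=16\delta\le1/4$.

States are pairs $(z,s)$. Let $\mathcal X\setminus\mathcal X_r=[-1,1]^m\times\{\gamma/2\}$. The only target state is $(z^\circ,1)$ and the only unsafe state is $(z^\circ,0)$. From $(z,\gamma/2)$, the system moves to the target with probability $\frac12+H(y(z))$, and otherwise to the unsafe state. Thus $\mathbb P_{\rm RA}(z,\gamma/2)=\frac12+H(y(z))$. Let
$$\mathcal X_0=\{(z,\gamma/2):H(y(z))\ge r/2\},\qquad\epsilon=\gamma(1+r)/2.$$

For $l\in\mathcal L$, define $v_l(z,s)=s+\gamma\,l(y(z))$. It equals $1$ at the target and $0$ at the unsafe state. On $\mathcal X\setminus\mathcal X_r$ it satisfies $v_l\le\gamma(\frac12+H)=\gamma Pv_l$, with equality for a maximizing $l$. This proves part 1.

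*Step 3: reduction to one variable.* Let $p$ be as in part 2, with degree $k$. Substitute $z_j=\cos(\vartheta_j+2\pi i_j/D)$ into $p(z,\gamma/2)$ and average over $i\in\{0,\dots,D-1\}^m$. Averaging sends $T_a(z_j)$ to $T_{a/D}(\cos D\vartheta_j)$ if $D$ divides $a$, and to $0$ otherwise. The result is therefore a polynomial $\bar p(y)$ of degree at most $k/D$ in the variables $y_j=\cos D\vartheta_j$. On $[-1,1]^m$ it satisfies
$$\bar p\le\tfrac12+H,\qquad\text{and}\qquad\bar p\ge\epsilon-\delta\ge\tfrac12+\tfrac{3r}8\ \text{ where }H\ge r/2.$$

Define
$$q(t)=\frac1t\int\bar p(tu)\,d(\mu_+-\mu_-)(u).$$
By Step 1, $q$ is a polynomial divisible by $t^\ell$. For $2r\le|t|\le1$ and $u\in U$, we have $H(tu)\ge r/2$, so $\frac12\le\bar p(tu)\le\frac12+\frac{|t|}2$. Hence $|q|\le1/2$ on $E=[-1,-2r]\cup[2r,1]$. On the other hand, $H(ru)=r/2$ for $u\in U_+$ and $H(ru)\le r/4$ for $u\in U_-$. Hence $q(r)\ge1/8$.

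*Step 4: growth.* The Bernstein–Walsh inequality [20, Thm. 5.5.7] states that $|q(t)|\le\sup_E|q|\cdot e^{g_E(t)\deg q}$ for complex $t$, where $g_E$ is the Green function of the complement of $E$ with pole at infinity. Here
$$g_E(t)=\tfrac12\operatorname{arcosh}\frac{|\zeta+1|+|\zeta-1|}2,\qquad\zeta=\frac{2t^2-1-4r^2}{1-4r^2}.$$
For $|t|=4r$ we have $|\zeta+1|\le54r^2$, and so $g_E(t)\le\frac12\sqrt{2|\zeta+1|}\le6r$. The maximum principle applied to $q(t)/t^\ell$ now gives
$$\tfrac18\le q(r)\le\tfrac12\,4^{-\ell}e^{6rk/D}.$$
Since $\ell-1\ge m/100$, we conclude that $k/D\ge(\ell-1)\log4/(96\delta)\ge m/(7000\,\delta)$. ∎

**Remark 2.** In this example, $v(z,s)=s$ is a $\gamma$-certificate that satisfies (7). Looking one step ahead thus lowers the required degree from $\Omega(mD/\delta)$ to $1$.

The second example shows that the square root in Theorem 3 cannot be improved.

**Theorem 5.** For every $m\ge3$, there is a system with $|\mathcal X_0|=m$, and hence $M(\delta)\le m$, that has the following properties.

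1. For a common $\gamma<1$, every initial state has an affine $\gamma$-certificate with values in $[0,1]$ and value at least $0.9$ at that state.
2. For any $\gamma'\in(0,1]$, every polynomial $\gamma'$-certificate $p$ with $\gamma'Pp\ge1/2$ on $\mathcal X_0$ has degree at least $\sqrt{m/5}$.

*Proof.* Let $\widehat{\mathcal X}=\{0,1\}^m$. The all-zero vector is the only unsafe state and the all-one vector is the only target state. From any other state, a uniformly chosen zero coordinate is changed to one. Let $\mathcal X_0$ consist of the coordinate vectors.

The function $v_i(x)=0.9x_i+|x|_1/(10m)$ increases by at least $1/(10m)$ at each step. It is therefore a $\gamma$-certificate for $\gamma=10m/(10m+1)$, which proves part 1.

For part 2, let $q(j)$ be the average of $p$ over the states with $j$ ones. By the standard symmetrization argument, $q$ is a polynomial of degree at most $\deg p$ [15]. Averaging the conditions on $p$ gives
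$$q(0)\le0,\qquad q(m)\le1,\qquad\gamma'q(2)\ge\tfrac12,\qquad q(j)\le\gamma'q(j+1)\quad(1\le j<m).$$
Put $A=-\min\{q(0),q(1)\}\ge0$. Then $-A\le q(j)\le1$ for $j=0,\dots,m$. By the mean value theorem, $|q'|\ge d:=(A+\frac12)/2$ somewhere in $[0,2]$.

A polynomial whose values at $0,\dots,m$ lie in an interval of length $I$, and whose derivative reaches $d$ in absolute value on $[0,m]$, has degree at least $\sqrt{dm/(d+I)}$ [15]. With $I=1+A$, this is at least $\sqrt{m/5}$. ∎

**Remark 3.** Some dependence on $B$ is necessary in Theorem 1. In the plane, for $1\le j\le J$, let the initial state $(2j,\frac12)$ move to the target state $(2j,1)$, and let $(2j+1,\frac12)$ be unsafe. Each $v_j(z,s)=s-(z-2j)^2$ is a quadratic $\frac12$-certificate with value $\frac12$ at $(2j,\frac12)$. A polynomial that is positive at all initial states and nonpositive at the unsafe states has at least $J-1$ zeros on the line $s=\frac12$. Its degree is therefore at least $J-1$.

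## V. Conclusion

For bounded pointwise certificates with a common discount factor, passing to a uniform certificate multiplies the degree by at most $\widetilde O(NB/\delta)$, whatever the system and the discount factor. The dependence on $N$ and $\delta$ is optimal up to logarithms. Imposing the initial condition one step ahead replaces $N$ by the square root of the number of distinguishable initial states.

Our results bound the degree of the barrier polynomial. They do not bound the degrees of SOS multipliers or the time needed to find a certificate. For the full template of degree $D\ge2$, Theorems 2 and 4 leave a gap between $n$ and $n^2$. It is also open whether the factor $\log\frac1{1-\gamma}$ in Theorem 2 is needed.
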